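# Differentially Private Continual Release of Histogram Queries with Few Fluctuations per Column

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the continual release of functions of the column sums of a $d$-dimensional stream of length $T$ in which each column changes its value at most $k$ times. Event-level $(\epsilon,\delta)$-differential privacy must hold on all streams. On unrestricted streams, even the maximum column sum requires error about $\min\{\sqrt d,T^{1/3}\}$, and the known bound in terms of fluctuations improves only logarithmic factors. We show that few fluctuations per column change the exponents.

Our first mechanism answers every sensitivity-one function of the histogram, such as the maximum or the median column sum, with error $\tilde O((kT)^{1/4}+k)$. For $m$ monotone queries with largest output $q^*$, its error is $\tilde O((kmq^*)^{1/4}+k)$. Our second mechanism releases the whole histogram with error $\tilde O((kd)^{1/3}+k)$. Neither is given $k$ or $q^*$. We prove lower bounds that determine the optimal error up to logarithmic factors, jointly in $d$, $m$, $q^*$, $\epsilon$ and $k\ge3$. For the histogram they hold for all $k\geq1$: if every column switches once, the optimal error on long streams is $\tilde\Theta(d^{1/3})$.

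## 1 Introduction

Many monitoring tasks consist of publishing, after every new record, a statistic of the running totals of many attributes. Differential privacy under continual observation [DMNS06, DNPR10, CSS11] asks that the entire sequence of published values reveal little about any one record. For a single attribute the necessary error is polylogarithmic in the stream length, and its order has recently been determined [BDL26, HL26]. For many attributes the error is polynomial [JRSS23], so it matters which streams allow better.

Henzinger, Sricharan and Steiner [HSS23] identified two helpful properties: a small maximum output $q^*$, and a small number $K$ of *fluctuations*, that is, of time steps at which the row changes. We study the same problems, but count fluctuations in each column separately.

**Definition 1.1 (Continual histogram queries).** The input is a stream $x^1,\dots,x^T\in\chi^d$, where $\chi=\{0,1\}$ (*insertions-only*) or $\chi=\{-1,0,1\}$ (*turnstile*). Let $h^t=x^1+\dots+x^t$ and $h^0=0$. A *histogram query* is a function $q:\mathbb R^d\to\mathbb R$ with $|q(u)-q(v)|\le\|u-v\|_\infty$. It is *monotone* if it is nonnegative and nondecreasing on $\mathbb N^d$. Given queries $q_1,\dots,q_m$, a mechanism must estimate every $q_j(h^t)$ at time $t$. In Histogram it must estimate $h^t$. The error is the maximum over all times and all answers.

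Every sensitivity-one function of the column sums satisfies the Lipschitz condition on integer histograms, and extends to $\mathbb R^d$ by McShane's formula. The definition therefore covers all monotone histogram queries of [HSS23], including MaxSum, MinSum and Median.

**Definition 1.2 (Fluctuations per column).** For an integer $k\ge1$, a stream is *$k$-fluctuating* if for every $i\in[d]$ there are at most $k$ times $t<T$ with $x_i^t\ne x_i^{t+1}$.

### Motivating Questions

In this discussion $\epsilon$ is constant. Think of $d$ alarms, each of which turns on and off a few times. If they do so at different moments, almost every row differs from the previous one, so $K$ is large although $k$ is constant. Moreover, the $(\epsilon,\delta)$-dp bound of [HSS23] contains a factor $\sqrt d$ even when $K=1$.

It is not evident that small $k$ can reduce this factor. A neighboring stream may replace one row in all $d$ coordinates, and the mechanism must remain private on streams that fluctuate arbitrarily.

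> Does a bound on the fluctuations of each column reduce the polynomial cost of releasing a histogram?

A single monotone query can avoid the dimension altogether, at the price of error $(q^*)^{1/3}$. This suggests using the two parameters of [HSS23] together.

> What is the optimal error for histogram queries when the output is at most $q^*$ and each column fluctuates at most $k$ times?

### Prior Work

Table 1 summarizes the bounds. The binary tree mechanism with Gaussian noise has error $\tilde O(\sqrt d)$. For fixed privacy parameters, [HSS23] refine this to $O(\sqrt d\log^{3/2}(dK)+\log T)$ for Histogram and to $O(\sqrt d\log^{3/2}(dq^*)+\log T)$ for one monotone query.

Jain, Raskhodnikova, Sivakumar and Smith [JRSS23] show that the optimal error for MaxSum is $\tilde\Theta(\min\{\sqrt d,T^{1/3}\})$. For monotone queries, the sparse vector technique with advanced composition [DR14] replaces $T$ by $q^*$. Li, Wang and Ye [LWY26] obtain additive error $\tilde O(\gamma^{-1/2})$ for MaxSum and MinSum when relative error $\gamma$ is allowed. As a purely additive guarantee, this is again $\tilde O((q^*)^{1/3})$.

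The *flippancy* of [JKRSS23] also counts switches, but they are the switches of the protected item itself. Here the protected unit is a row, which meets every column. We know of no earlier bounds for this setting in terms of $k$.

| Mechanism | Histogram | One monotone query | One arbitrary query |
|---|---|---|---|
| Binary tree, [HSS23] | $\sqrt d$ | $\sqrt d$ | $\sqrt d$ |
| Sparse vector, [JRSS23] | | $(q^*)^{1/3}$ | $T^{1/3}$ |
| **Theorem 1** | | $(kq^*)^{1/4}+k$ | $(kT)^{1/4}+k$ |
| **Theorem 2** | $(kd)^{1/3}+k$ | $(kd)^{1/3}+k$ | $(kd)^{1/3}+k$ |

*Table 1: Error of $(\epsilon,\delta)$-dp mechanisms on $k$-fluctuating streams, for constant $\epsilon$ and without logarithmic factors. Bounds in $q^*$ are for insertions-only streams.*

## 2 Our Results

Throughout, $\epsilon,\delta,\beta\in(0,1/2]$, and $\tilde O$ hides a fixed power of $\log(dmT/(\delta\beta))$. Upper bounds hold at all time steps simultaneously with probability at least $1-\beta$.

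**Mechanism 1:** Our main result applies to arbitrary histogram queries, with no convexity or monotonicity assumption. Its error depends on the total variation of the true answers,
$$V=\sum_{j=1}^m\sum_{t=1}^T|q_j(h^t)-q_j(h^{t-1})|.$$
Always $V\le mT$. For monotone queries on an insertions-only stream, $V\le mq^*$, where $q^*=\max_jq_j(h^T)$.

**Theorem 1.** *For any $m$ histogram queries there is an $(\epsilon,\delta)$-dp mechanism whose error on every $k$-fluctuating turnstile stream is*
$$\tilde O\left(\frac{(kV)^{1/4}}{\epsilon^{3/4}}+\frac k\epsilon\right).$$
*The mechanism is given neither $k$ nor $V$.*

For example, let $k$ and $\epsilon$ be constant and $d=T$. Every earlier bound for MaxSum or Median is then at least $T^{1/3}$ on streams with linear output, while Theorem 1 gives $\tilde O(T^{1/4})$.

**Mechanism 2:** A simpler mechanism handles the whole histogram.

**Theorem 2.** *There is an $(\epsilon,\delta)$-dp mechanism for Histogram whose error on every $k$-fluctuating turnstile stream with $K$ row fluctuations is*
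$$\tilde O\big((\min\{(kd)^{1/3},K\}+k)/\epsilon\big).$$
*The mechanism is given neither $k$ nor $K$.*

One may always take $k=\max\{K,1\}$. So even in the parameter of [HSS23], there is a bound $\tilde O((K+1)/\epsilon)$ with no polynomial dependence on $d$.

**Lower bounds:** Together with the earlier mechanisms, these two are optimal.

**Theorem 3.** *Let $k\ge3$, let $Q\in[T]$, let $\delta\le1/(20Q)$, and put*
$$\Psi=\min\left\{\sqrt d,\ (kd)^{1/3},\ (\epsilon mQ)^{1/3},\ (\epsilon kmQ)^{1/4},\ \epsilon Q\right\}.$$
*Consider the $k$-fluctuating insertions-only streams with $q^*\le Q$.*

1. *Any $m$ monotone histogram queries admit an $(\epsilon,\delta)$-dp mechanism with error $\tilde O(\Psi/\epsilon)$ on these streams.*
2. *There are $m$ monotone histogram queries, namely MaxSum if $m=1$, with the following property. If an $(\epsilon,\delta)$-dp mechanism has error at most $\alpha$ with probability at least $2/3$ on each of these streams, then $\alpha=\Omega(\Psi/\epsilon)$.*

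*For Histogram with $Q=T$, both bounds hold for every $k\ge1$, with $\Psi=\min\{\sqrt d,(kd)^{1/3},\epsilon T\}$.*

Our logarithmic factors are multiplicative, whereas the $\log T$ term of [HSS23] is additive. Their bounds can therefore be smaller when $d$ is polylogarithmic in $T$.

## 3 Preliminaries

**Notation.** For $v\in\mathbb R^d$ and $C\subseteq[d]$, we write $v_C$ for the restriction of $v$ to $C$. We set
$$\ell=\ln\frac{10\,dmT^2}{\delta\beta},$$
with $m=1$ for Histogram. We assume that $T$ is known until Section 6.

**Differential privacy.** Two streams are *neighboring* if they differ in at most one row. A mechanism $A$ is $(\epsilon,\delta)$-dp if $\Pr[A(x)\in S]\le e^\epsilon\Pr[A(\bar x)\in S]+\delta$ for all neighboring $x,\bar x$ and all sets $S$ of output sequences. Streams are fixed in advance.

**Fact 1 (Composition and group privacy [DR14]).** *The privacy parameters of independently run mechanisms add. On inputs joined by a chain of $\theta$ neighboring pairs, an $(\epsilon,\delta)$-dp mechanism satisfies the privacy inequality with parameters $(\theta\epsilon,\ \delta\sum_{i=0}^{\theta-1}e^{i\epsilon})$.*

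Call neighboring streams *adjacent* if their differing rows are at $\ell_\infty$-distance at most 1. Two neighboring turnstile streams are both adjacent to the stream in which the differing row is zero. Hence $(\epsilon/2,\delta/3)$-dp for adjacent streams implies $(\epsilon,\delta)$-dp, and we analyze adjacent streams only. A bar marks a quantity computed from $\bar x$.

**Fact 2 (Gaussian binary tree [DNPR10, CSS11, JRSS23]).** *For every $\Delta>0$ there is a mechanism for the prefix sums of at most $T$ vectors in $\mathbb R^d$ that is $(\epsilon,\delta)$-dp with respect to changing one vector by at most $\Delta$ in $\ell_2$-norm. With probability $1-\beta$ its error is $O(\Delta\ell^2/\epsilon)$.*

**Flattened blocks.** Both mechanisms fix an integer $R$ and cut the stream into blocks of $B=4R$ rows. Let $c^b$ be the sum of the rows in block $b$. Define
$$\rho(c)=\operatorname{dist}(c,B\mathbb Z),\qquad \phi(c)=2\int_0^c\mathbf 1[\rho(z)>R]\,dz,$$
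and apply $\phi$ coordinatewise. The function $\phi$ is flat around the sum of a constant column, so one row cannot affect such a column. Put
$$\hat h^b=\sum_{b'\le b}\phi(c^{b'}),\qquad C_b(r)=\{i:\rho(c_i^b)\ge r\}\quad(r\in[R]).$$

**Lemma 3.1.**

1. *In a $k$-fluctuating stream, each column lies in $C_b(1)$ for at most $k$ blocks $b$.*
2. *Always $\|\phi(c^b)\|_\infty\le B$. In a $k$-fluctuating stream, $\|\hat h^b-h^{bB}\|_\infty\le kR$.*
3. *If adjacent streams differ in block $b$, then $\phi(c^b)-\phi(\bar c^b)$ has entries in $[-2,2]$ and is supported on $C_b(R)$. Also $C_b(r+1)\subseteq\bar C_b(r)$ and $\bar C_b(r+1)\subseteq C_b(r)$ for $r<R$.*

*Proof.* A column that is constant on a block has sum $-B$, $0$ or $B$ there. So a column in $C_b(1)$ fluctuates inside block $b$, which gives (1).

On $[0,R]$, $[R,3R]$ and $[3R,4R]$, the function $\phi$ equals $0$, $2(c-R)$ and $B$, respectively. Also $\phi(c+B)=\phi(c)+B$. Thus $\phi$ is nondecreasing, fixes $B\mathbb Z$, and satisfies $|\phi(c)-c|\le R$. Together with (1), this gives (2).

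For (3), note that $\phi$ is 2-Lipschitz, $\rho$ is 1-Lipschitz, and $\phi$ is constant on $[c-1,c+1]$ whenever $\rho(c)\le R-1$. ∎

## 4 Histogram Queries Parameterized in the Fluctuations per Column

Mechanism 1 keeps an answer $a_j$ for each query and moves it by a fixed step when it becomes inaccurate. Each such *update* is charged to the blocks that could have influenced it. A block that has been charged too much is *dropped* from all later computations.

The exponent $1/4$ comes from the following count, in which $\epsilon$ is constant and logarithms are ignored. For error $s$, about $V/s$ updates suffice. The gradient of a histogram query has $\ell_1$-norm at most 1, and each column is sensitive to at most $k$ blocks. So an update distributes at most $k$ units of charge. With noise of scale $s$, a block can absorb $s^2$ units, and we can afford to drop $s$ blocks. We therefore need $kV/s\le s^3$.

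Three difficulties stand between this count and a proof.

The first is that the gradient of a query such as Median does not control the effect of a unit change, and can be entirely different on a neighboring stream. We replace each query by a smooth one.

**Lemma 4.1 (Smoothing).** *For every histogram query $q$ and every $U>0$, there is a continuously differentiable $F:\mathbb R^d\to\mathbb R$ such that, for all $u,v$,*
$$|F(u)-q(u)|\le U,\qquad\|\nabla F(u)\|_1\le1,\qquad\|\nabla F(u)-\nabla F(v)\|_1\le\frac{8(1+\ln d)}U\|u-v\|_\infty.$$

The proof applies Kryštof's normed-space version of Ilmanen's insertion lemma [Kry18] to two quadratic envelopes of $q$. We give it in full in Appendix A.1.

The second difficulty is that the many accuracy tests that cause no update must be free. We implement each test by a logistic coin. Let $\lambda=\ell/\epsilon$, and let $\mathrm{Coin}(u)$ show heads with probability $1/(1+e^{-u/(4\lambda)})$. Lemma A.1 shows that only heads must be paid for, each in proportion to its squared sensitivity. This is a variant of the sparse vector analyses in [HR10, KMS21].

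The third difficulty concerns the drops. Removing records that have exhausted an individual privacy budget is an idea of Kaplan, Mansour and Stemmer [KMS21] and of Feldman and Zrnic [FZ21]. There, the charge to a record depends only on that record and on past queries and outputs. Our charges depend on the whole stream through the gradient, so one row can affect whether *any* block is dropped. The drops must therefore be made private as well.

For this, block $b$ stores a list $G_b$ of the gradients charged to it. We define its loads and its score by
$$\Lambda_b(r)=\Big(\sum_{\gamma\in G_b}\|\gamma_{C_b(r)}\|_1^2\Big)^{1/2},\qquad S_b=\sum_{r=1}^R\min\Big\{1,\frac{\Lambda_b(r)}{4s}\Big\}.$$
Summing over $r$ makes $S_b$ change by $O(1)$ when a row of block $b$ changes. Smoothness makes it change by at most $1/\sqrt s$ when a row of another block changes. This is just small enough to pay for $s$ drops.

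**Mechanism 1** (histogram queries at an integer scale $s\ge\ell$)

1. Set $W=\lceil4\lambda\ell\rceil$, $R=6W$, $B=4R$, $U=sB$ and $M=\lfloor s^3/\ell^2\rfloor$.
2. For each $j$, obtain $F_j$ from Lemma 4.1 for $q_j$ and $U$, and set $a_j\gets q_j(0)$.
3. When the last row of a block $b$ arrives, declare $b$ *live*, with $G_b$ empty. Then, for each $j\in[m]$ and each $\sigma\in\{+1,-1\}$ in turn:
   - Let $g$ be the sum of $\phi(c^{b'})$ over all live blocks $b'$.
   - Toss the *query coin* $\mathrm{Coin}\big((\sigma(F_j(g)-a_j)-5U)/(24s)\big)$. On heads, perform an update:
     - Set $a_j\gets a_j+\sigma U$, and append $\nabla F_j(g)$ to the list of every live block. If this is the $M$-th update, abort.
     - For each live $b'$ in increasing order, toss the *drop coin* $\mathrm{Coin}(S_{b'}/2-2W)$. On heads, drop $b'$, so that it is no longer live. If this is the $s$-th drop, abort.
4. At the end of every time step before an abort, output $(a_1,\dots,a_m)$.

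**Theorem 4.** *Mechanism 1 is $(\epsilon,\delta)$-dp for adjacent streams. On a $k$-fluctuating stream, with probability at least $1-\beta$, all its outputs have error at most $9U+kR$, and it does not abort if*
$$s\ge k\qquad\text{and}\qquad s^4B>2\ell^2kV.\tag{1}$$

Theorem 1 follows by running logarithmically many scales in parallel. Both proofs are in Appendix A.

## 5 Histogram Parameterized in the Fluctuations per Column

After flattening, a block in which at most $s^2$ columns fluctuate has local $\ell_2$-sensitivity $O(s)$. At most $kd/s^2$ blocks have more fluctuating columns than that. Dropping these blocks and passing the others to a binary tree gives error about $kd/s^2+s$, which is smallest at $s\approx(kd)^{1/3}$.

Mechanism 2 certifies the sensitivity of each block by propose-test-release [DL09], and finds $s$ by doubling.

**Mechanism 2** (Histogram)

1. Set $R=\lceil4\ell/\epsilon\rceil$, $B=4R$ and $s=1$. For each power of two $s'$, let $H_{s'}$ be an independent $(\epsilon/2,\delta/2)$-dp instance of Fact 2 with $\Delta=2s'$.
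2. When the last row of a block $b$ arrives:
   - Let $\nu_b$ be the $(s^2+1)$-th largest of $\rho(c^b_1),\dots,\rho(c^b_d)$, or $0$ if $s^2\ge d$.
   - If $\nu_b+\mathrm{Lap}(2/\epsilon)<R/2$, insert $\phi(c^b)$ into $H_s$. Otherwise drop $b$.
   - If $s$ blocks have been dropped at the current scale, set $s\gets2s$.
3. At the end of every time step, output the sum of the latest outputs of all instances used so far.

**Theorem 5.** *Mechanism 2 is $(\epsilon,\delta)$-dp for adjacent streams. On a $k$-fluctuating stream with $K$ row fluctuations, with probability at least $1-\beta$ its error is $O\big((\min\{(kd)^{1/3},K\}+k)\,\ell^2/\epsilon\big)$.*

This implies Theorem 2. The proof is in Appendix B.

## 6 Extensions

**Quantiles.** The construction in Lemma 4.1 is not efficient in general. For the $r$-th largest column sum, Appendix A.1 gives an explicit $F$ that is evaluated by solving one monotone scalar equation. Apart from these evaluations, Mechanism 1 uses polynomially many real operations. The lower bound also covers all these queries.

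**Corollary 6.1.** *Let $k\ge3$, $\delta\le1/(20T)$ and $r\in[d]$. On $k$-fluctuating insertions-only streams, the optimal error for the $r$-th largest column sum is*
$$\tilde\Theta\Big(\epsilon^{-1}\min\big\{\sqrt d,\ (kd)^{1/3},\ (\epsilon T)^{1/3},\ (\epsilon kT)^{1/4},\ \epsilon T\big\}\Big).$$

*Proof.* Apply Theorem 3 with $m=1$ and $Q=T$. For the lower bound with $r\le\lceil d/2\rceil$, fill $r-1$ columns with ones. The query becomes MaxSum on at least $d/2$ other columns. Complementing all entries preserves fluctuations and exchanges ranks $r$ and $d+1-r$, which handles larger $r$. ∎

**Unknown stream length.** For $i\ge1$, run a copy of the mechanism on the first $2^i$ rows with $\epsilon,\delta,\beta$ divided by $2i^2$. At time $t$, use the first copy with $2^i\ge t$. By Fact 1, Theorems 1 and 2 then hold without knowledge of $T$.

**Pure differential privacy.** The gain requires $\delta>0$. Appendix C.3 observes that the $\epsilon$-dp lower bound $\Omega(\min\{d/\epsilon,\sqrt{T/\epsilon},T\})$ of [JRSS23] for MaxSum, which is nearly tight on unrestricted streams, already holds for $k=3$.

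## 7 Conclusion

A constant number of fluctuations per column lowers the optimal exponent of $d$ from $1/2$ to $1/3$. It lowers the optimal exponent of $T$ or $q^*$ from $1/3$ to $1/4$. Theorem 3 also says how irregular a hard instance must be. Up to logarithmic factors, a $\sqrt d$ lower bound needs columns with $\sqrt d$ fluctuations, and a $T^{1/3}$ lower bound for one query needs columns with $T^{1/3}$ fluctuations.

## 8 Future Directions

We do not know whether $\log T$ can be made additive in our bounds, as it is in [HSS23], or whether the logarithmic dependence on $d$ in Theorem 1 is necessary. It is also open whether Theorem 1 can be achieved in polynomial time when the queries are given only by evaluation oracles.

## A Histogram Queries Parameterized in the Fluctuations per Column

### A.1 Smoothing

*Proof of Lemma 4.1.* Let $p=2+\ln d$, so that $\|v\|_\infty\le\|v\|_p\le e\|v\|_\infty$. We use the following inequality of [BCL94], valid for $p\ge2$:
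$$\|u+v\|_p^2+\|u-v\|_p^2\le2\|u\|_p^2+2(p-1)\|v\|_p^2.\tag{2}$$
Put $A=e^2(p-1)/(2U)$ and $D_vf(u)=f(u+v)+f(u-v)-2f(u)$. Call $f$ *semiconvex* if $D_vf(u)\ge-A\|v\|_\infty^2$ for all $u,v$, and *semiconcave* if $-f$ is semiconvex. Semiconvexity is preserved by translations, averages, addition of constants, and finite-valued suprema. So is being 1-Lipschitz for $\|\cdot\|_\infty$.

Define
$$f_-(u)=\sup_w\Big[q(w)-\frac{\|u-w\|_p^2}{4U}\Big]-U,\qquad f_+(u)=\inf_w\Big[q(w)+\frac{\|u-w\|_p^2}{4U}\Big]+U.$$
Since $|q(w)-q(u)|\le\|u-w\|_p$, and $y-y^2/(4U)\le U$ for all real $y$, we have
$$q-U\le f_-\le q\le f_+\le q+U.$$
Substituting $w=u+z$ shows that $f_-$ and $f_+$ are 1-Lipschitz. By (2), $f_-$ is semiconvex and $f_+$ is semiconcave.

Let $\mathcal F$ be the set of all semiconvex 1-Lipschitz functions $f\le f_+$, and let $F$ be its pointwise supremum. Then $F\in\mathcal F$ and $F\ge f_-$, so $|F-q|\le U$.

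Fix $v$ and consider the function
$$u\mapsto\tfrac12\big(F(u+v)+F(u-v)-A\|v\|_\infty^2\big).$$
It is semiconvex and 1-Lipschitz. It is at most $f_+$, because $F\le f_+$ and $f_+$ is semiconcave. So it belongs to $\mathcal F$ and is at most $F$. This says that $F$ is also semiconcave, and hence $|D_vF(u)|\le A\|v\|_\infty^2$.

Any mollification of $F$ inherits this bound and the Lipschitz bound. Its Hessian $H$ therefore satisfies $|v^\top Hv|\le A\|v\|_\infty^2$. By polarization, $|v^\top Hw|\le2A$ whenever $\|v\|_\infty,\|w\|_\infty\le1$. So its gradient has $\ell_1$-norm at most 1 and is $2A$-Lipschitz from $\ell_\infty$ to $\ell_1$.

By Arzelà–Ascoli, the gradients converge locally uniformly along a sequence of mollifications tending to $F$. Thus $F$ is continuously differentiable with the same bounds. Finally, $2A\le8(1+\ln d)/U$. ∎

**An explicit choice for quantiles.** Let $q(u)$ be the $r$-th largest coordinate of $u$. Put $\psi(z)=1/(1+e^{-z})$ and $\tau=U/\ln(2d)$. Let $F(u)$ be the unique solution $y$ of
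$$\sum_i\psi\big((u_i-y)/\tau\big)=r-\tfrac12.$$
At $y=q(u)+U$, the left side is at most $r-1+d/(2d+1)$. At $y=q(u)-U$, it is at least $r-r/(2d+1)$. So $|F-q|\le U$.

By implicit differentiation, $\nabla F(u)$ is the probability vector proportional to $w_i=\psi'((u_i-F(u))/\tau)$. Since $|\psi''|\le\psi'$, each $\ln w_i$ is $(2/\tau)$-Lipschitz. Hence each $\ln\partial_iF$ is $(4/\tau)$-Lipschitz, and $\nabla F$ is $(4/\tau)$-Lipschitz from $\ell_\infty$ to $\ell_1$. This meets the bounds of Lemma 4.1.

### A.2 Privacy

Consider a procedure whose only randomness is a bounded number of calls to $\mathrm{Coin}$, and whose decision to stop depends only on the results so far. Its *transcript* $\omega$ is the sequence of results. For inputs $x,\bar x$ and a transcript $\omega$, let $u_i$ and $\bar u_i$ be the arguments of the $i$-th coin on the two inputs when the earlier results follow $\omega$. Define
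$$\operatorname{cost}(\omega)=\sum_{i:\ \omega_i=\text{heads}}(u_i-\bar u_i)^2.$$

**Lemma A.1.** *Suppose that $|u_i-\bar u_i|\le1$ for all $\omega$ and $i$, and that $\Pr_x[\operatorname{cost}(\omega)>5]\le\delta/2$. Then $\Pr_x[\omega\in S]\le e^\epsilon\Pr_{\bar x}[\omega\in S]+\delta$ for all $S$.*

*Proof.* Consider one coin, with heads probabilities $p$ and $\bar p$ on the two inputs. Let $z=(u-\bar u)/4\in[-1/4,1/4]$ and $\eta=1-p+pe^{-z/\lambda}$. Then
$$\frac{1-p}{1-\bar p}=\eta,\qquad\frac p{\bar p}=\eta e^{z/\lambda}.$$
Using $1+y\le e^y$ twice, we get
$$(1-p)\Big(\frac{1-p}{1-\bar p}\Big)^\lambda+p\Big(\frac p{\bar p}\Big)^\lambda e^{-3z^2}=\eta^\lambda\big(1-p+pe^{z-3z^2}\big)\le\exp\Big(p\big[\lambda(e^{-z/\lambda}-1)+e^{z-3z^2}-1\big]\Big).$$

Since $\lambda\ge1$, we have $\lambda(e^{-z/\lambda}-1)\le-z+z^2$. The inequality $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, applied to $y=z-z^2$, gives $e^{z-3z^2}-1\le z-z^2$. So the displayed expression is at most 1.

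Taking conditional expectations one coin at a time yields
$$\mathbb E_x\Big[\Big(\frac{\Pr_x[\omega]}{\Pr_{\bar x}[\omega]}\Big)^\lambda e^{-3\operatorname{cost}(\omega)/16}\Big]\le1.$$
By Markov's inequality and the hypothesis, with probability at least $1-\delta$ on $x$,
$$\lambda\ln\frac{\Pr_x[\omega]}{\Pr_{\bar x}[\omega]}\le\ln\frac2\delta+\frac{15}{16}\le\ell=\lambda\epsilon.$$
Summing over the transcripts in $S$ with this property proves the lemma. ∎

We say that a coin *errs* if its argument is at least $W$ and it shows tails, or its argument is at most $-W$ and it shows heads. Given the past, a coin errs with probability at most $e^{-W/(4\lambda)}\le e^{-\ell}$.

**Lemma A.2.** *Mechanism 1 is $(\epsilon,\delta)$-dp for adjacent streams.*

*Proof.* Let $x,\bar x$ be arbitrary adjacent streams. Rows after the last complete block are never used, so assume that the streams differ in a complete block $b^*$. The transcript determines the outputs, the live blocks, and which coin is tossed next. It therefore suffices to verify the hypotheses of Lemma A.1.

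Fix a transcript and let $L=8\ell/U$. By Lemma 3.1(3), we always have $\|g-\bar g\|_\infty\le2$. By Lemma 4.1, corresponding entries of $G_b$ and $\bar G_b$ differ by at most $2L$ in $\ell_1$-norm. Each list has at most $M$ entries, and
$$\zeta:=2L\sqrt M\le\frac{16\ell}{4sR}\cdot\frac{s^{3/2}}\ell=\frac{4\sqrt s}R.$$
We treat the three kinds of coins separately.

*(A) Drop coins of blocks $b\ne b^*$.* Here $C_b(r)=\bar C_b(r)$. The Euclidean triangle inequality gives $|\Lambda_b(r)-\bar\Lambda_b(r)|\le\zeta$. Hence
$$|S_b-\bar S_b|\le\frac{R\zeta}{4s}\le\frac1{\sqrt s}.$$
The arguments differ by at most $1/(2\sqrt s)$. At most $s$ of these coins show heads, so they cost at most $1/4$ in total.

*(B) Drop coins of $b^*$.* Since $C_{b^*}(r+1)\subseteq\bar C_{b^*}(r)$, we have $\Lambda_{b^*}(r+1)\le\bar\Lambda_{b^*}(r)+\zeta$ for $r<R$. Bound the first summand of $S_{b^*}$ by 1, and compare each other summand with the preceding summand of $\bar S_{b^*}$. This gives $S_{b^*}\le\bar S_{b^*}+1+1/\sqrt s$. The same holds with the streams exchanged, so the arguments differ by at most 1. At most one of these coins shows heads, at cost at most 1.

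*(C) Query coins.* The arguments differ by at most $2/(24s)\le1$, and they agree when $b^*$ is not live. When it is live, $g-\bar g$ is supported on $C_{b^*}(R)$, and Taylor's formula gives
$$|F_j(g)-F_j(\bar g)|\le2\,\|\nabla F_j(g)_{C_{b^*}(R)}\|_1+2L.$$
The heads that occur while $b^*$ is live are exactly those recorded in $G_{b^*}$. Let $\Lambda^*$ be the final value of $\Lambda_{b^*}(R)$ on $x$. The query coins then cost at most
$$\Big(\frac{2\Lambda^*+\zeta}{24s}\Big)^2.\tag{3}$$

It remains to bound $\Lambda^*$. An update increases $\Lambda_{b^*}(R)$ by at most 1. Consider the first update, if any, that brings it to $4s$ or more. The loads are nonincreasing in $r$, so at that moment $S_{b^*}=R=6W$. Unless the mechanism aborts first, it now tosses a drop coin for $b^*$ with argument $W$.

Except with probability $e^{-\ell}\le\delta/2$, the list $G_{b^*}$ therefore receives no further entry. In that case $\Lambda^*\le4s+1$, and (3) is at most 1. The total cost is then at most $9/4$. ∎

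### A.3 Accuracy

The mechanism tosses at most $2mT(1+T)\le4mT^2$ coins. So with probability at least $1-\beta$, no coin errs. In the next three lemmas we condition on this event and assume that the stream is $k$-fluctuating.

While block $b$ is being processed, fewer than $s$ blocks have been dropped. Hence $\|g-\hat h^b\|_\infty\le sB=U$ and $|F_j(g)-q_j(\hat h^b)|\le2U$. Since $24sW=U$, every query coin satisfies
$$\text{heads}\ \Rightarrow\ \sigma\big(q_j(\hat h^b)-a_j\big)>2U,\qquad\quad\sigma\big(q_j(\hat h^b)-a_j\big)\ge8U\ \Rightarrow\ \text{heads}.\tag{4}$$

**Lemma A.3.** *Every output has error at most $9U+kR$.*

*Proof.* We show by induction that $|q_j(\hat h^b)-a_j|\le8U$ after block $b$ has been processed. Initially this distance is zero. A new block raises it by at most $B\le U$. By (4), every update lowers it by exactly $U$, and an update occurs if it exceeds $8U$. This proves the claim.

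For $bB\le t<(b+1)B$, Lemma 3.1(2) gives $\|h^t-\hat h^b\|_\infty\le B+kR$. The error at time $t$ is thus at most $8U+B+kR$. ∎

**Lemma A.4.** *If $s\ge k$, there are at most $V/U$ updates.*

*Proof.* Here $kR\le U$. By (4) and Lemma 3.1(2), each update starts from $\sigma(q_j(h^{bB})-a_j)>U$. It therefore lowers the potential $\sum_j|q_j(h^{bB})-a_j|$ by exactly $U$. The potential starts at zero, and the arrivals of blocks raise it by at most $V$ in total. ∎

**Lemma A.5.** *If there are $N$ updates, then at most $kN/s^2$ blocks are dropped.*

*Proof.* A dropped block has $S_b/2-2W>-W$, that is, $S_b>R/3$. Since $S_b\le R\Lambda_b(1)/(4s)$, this implies $\Lambda_b(1)>s$.

Every recorded gradient $\gamma$ has $\|\gamma\|_1\le1$. By Lemma 3.1(1),
$$\sum_b\|\gamma_{C_b(1)}\|_1^2\le\sum_b\|\gamma_{C_b(1)}\|_1\le k.$$
Hence $\sum_b\Lambda_b(1)^2\le kN$, and the lemma follows. ∎

*Proof of Theorem 4.* Privacy and the error bound are Lemmas A.2 and A.3. Assume (1). Lemma A.4 gives
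$$N\le\frac V{sB}<\frac{s^3}{2k\ell^2}\le M,$$
where the last step uses $s^3/\ell^2\ge1$. By Lemma A.5, fewer than $s$ blocks are dropped. So neither abort condition is met. ∎

*Proof of Theorem 1.* Let $J=\lceil\log_2T\rceil+1$. Run $J$ independent copies of Mechanism 1 with parameters $\epsilon/(2J)$, $\delta/(3J)$ and $\beta/J$. Below, $\ell$, $R$ and $B$ refer to these parameters. The copies use the scales $s=\lceil\ell\rceil2^i$ for $0\le i<J$.

At each time, report the output of the copy of smallest scale that has not aborted. If all copies have aborted, report $(q_j(0))_{j\in[m]}$. This is $(\epsilon,\delta)$-dp by Fact 1. With probability at least $1-\beta$, all copies satisfy the accuracy conclusions of Theorem 4.

Let $s^*$ be the least number of the form $\lceil\ell\rceil2^i$, $i\ge0$, that satisfies (1). If $s^*$ is one of the scales, its copy never aborts, and the error is at most $9s^*B+kR$. Otherwise $s^*$ exceeds both $T$ and every scale. The same bound then holds, because the default answer has error at most $T$.

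Finally, $s^*=O(\ell+k+(\ell^2kV/B)^{1/4})$ and $B=\tilde O(1/\epsilon)$. The error is therefore
$$O\big((\ell+k)B+\ell^{1/2}(kV)^{1/4}B^{3/4}\big)=\tilde O\big(k/\epsilon+(kV)^{1/4}\epsilon^{-3/4}\big).\qquad∎$$

## B Histogram Parameterized in the Fluctuations per Column

This appendix proves Theorem 5. Each Laplace variable in Mechanism 2 has absolute value at least $R/2$ with probability $e^{-\epsilon R/4}\le e^{-\ell}$.

### B.1 Privacy

Let adjacent streams $x,\bar x$ differ in block $b^*$. Let $\omega$ record which blocks are dropped. The scale used for a block is determined by the earlier entries of $\omega$. Given the scale, $\nu_{b^*}$ has sensitivity 1, and every other $\nu_b$ agrees on the two streams. Hence $\Pr_x[\omega]\le e^{\epsilon/2}\Pr_{\bar x}[\omega]$.

Call $\omega$ *bad* if it keeps $b^*$ although $\nu_{b^*}\ge R$ on $x$. On $x$, this has probability at most $e^{-\ell}\le\delta/2$.

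Fix an $\omega$ that is not bad. If it drops $b^*$, the trees receive identical inputs on both streams. Otherwise $\nu_{b^*}<R$, so $|C_{b^*}(R)|\le s^2$. By Lemma 3.1(3), only one input to $H_s$ differs, and by at most $2s$ in $\ell_2$-norm. In both cases, every set $S$ of output sequences satisfies $\Pr_x[S\mid\omega]\le e^{\epsilon/2}\Pr_{\bar x}[S\mid\omega]+\delta/2$. Therefore
$$\Pr_x[S]\le\frac\delta2+\sum_\omega\Pr_x[\omega]\Big(e^{\epsilon/2}\Pr_{\bar x}[S\mid\omega]+\frac\delta2\Big)\le e^\epsilon\Pr_{\bar x}[S]+\delta.$$

### B.2 Accuracy

With probability at least $1-\beta/2$, all Laplace variables are smaller than $R/2$. In that case a block dropped at scale $s$ has $\nu_b\ge1$, and so $|C_b(1)|>s^2$.

If the mechanism leaves scale $s$, there are $s$ such blocks. Lemma 3.1(1) gives $s^3<kd$. Each of these blocks contains a row fluctuation, so also $s\le K$. The final scale thus satisfies
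$$s_f\le\max\big\{1,\ 2\min\{(kd)^{1/3},K\}\big\}.$$

Fewer than $2s_f$ blocks are dropped, which contributes error at most $2s_fB$. Flattening contributes at most $kR$, and the unfinished block at most $B$.

Condition on $\omega$, and apply Fact 2 with failure probability $\beta/(2T)$ to each tree in use. Their errors sum to $O(s_f\ell^2/\epsilon)$, because the scales are geometric. Adding these contributions proves Theorem 5. ∎

## C Lower Bounds for Streams with Few Fluctuations per Column

### C.1 Fingerprinting with few fluctuations

We use the fingerprinting method of [BUV14], in the correlation form of [DSSUV15]. Our columns interpolate between the threshold columns of Boneh and Shaw [BS98] and randomly biased columns in the manner of Tardos [Tar08].

Let $n=\kappa w$, and split $[n]$ into $\kappa$ consecutive groups of size $w$. A *staircase word* $z\in\{0,1\}^n$ has the form $1^{y_j}0^{w-y_j}$ on group $j$, for every $j$. Its *weight* is $y=\sum_jy_j$.

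**Lemma C.1.** *There are a distribution $\mu$ with full support on staircase words and functions $\xi_1,\dots,\xi_n$ such that, for $z\sim\mu$:*

1. *$\mathbb E[\xi_t(z)\mid(z_{t'})_{t'\ne t}]=0$ for every $t$;*
2. *$\sum_t\xi_t(z)=\mathbf 1[z=1^n]/\mu(1^n)-\mathbf 1[z=0^n]/\mu(0^n)$;*
3. *$\sum_t\mathbb E|\xi_t(z)|=2n$ and $\sum_t\mathbb E\,\xi_t(z)^2\le48n^2/\kappa$.*

*Proof.* Draw $y\in\{0,\dots,n\}$ with probability $\pi_y$ proportional to $(y+1)^{-1/2}+(n-y+1)^{-1/2}$. The normalizing sum is at most $4\sqrt{n+1}$, so $1/\pi_y\le8\sqrt{ny}$ for $y\ge1$. Then draw a uniformly random $y$-subset of $[n]$, and let $y_j$ be the number of its elements in group $j$. This gives
$$\mu(z)=\pi_y\prod_j\binom w{y_j}\Big/\binom ny.$$
Define
$$\xi_t(z)=\begin{cases}\dfrac{y_j}{y\,\pi_y}&\text{if $t$ is the last one in group $j$,}\\[2mm]-\dfrac{w-y_j}{(n-y)\,\pi_y}&\text{if $t$ is the first zero in group $j$,}\\[2mm]0&\text{otherwise.}\end{cases}$$

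(1) Flipping position $t$ yields another staircase word exactly in the first two cases. So it suffices to consider staircase words $z^-,z^+$ that differ only at $t$, where $z^-_t=0$. For them $\mu(z^-)\xi_t(z^-)+\mu(z^+)\xi_t(z^+)=0$, by the identities
$$(y_j+1)\binom w{y_j+1}=(w-y_j)\binom w{y_j},\qquad(y+1)\binom n{y+1}=(n-y)\binom ny.$$

(2) The positive values $\xi_t(z)$ sum to $\mathbf 1[y>0]/\pi_y$, and the negative values sum to $-\mathbf 1[y<n]/\pi_y$. Since $\mu(0^n)=\pi_0$ and $\mu(1^n)=\pi_n$, this gives (2). It also gives the first claim of (3).

(3) Two distinct random positions share a group with probability at most $1/\kappa$. So $\mathbb E[\sum_jy_j^2\mid y]\le y+y^2/\kappa$. By the symmetry $y_j\mapsto w-y_j$, the positive and negative values contribute equally to the second moment. Hence
$$\sum_t\mathbb E\,\xi_t^2\le2\sum_{y=1}^n8\sqrt{ny}\Big(\frac1y+\frac1\kappa\Big)\le32n+\frac{16n^2}\kappa\le\frac{48n^2}\kappa.\qquad∎$$

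**Lemma C.2.** *Let $\mathcal A$ map binary $n\times d'$ matrices to $[0,1]^{d'}$, and let it be $(1,1/(12n))$-dp with respect to changing a row. Suppose that, on every matrix with staircase columns, $\mathbb E\mathcal A_i\ge2/3$ if column $i$ is $1^n$, and $\mathbb E\mathcal A_i\le1/3$ if column $i$ is $0^n$. Then $d'\le13000\,n^3/\kappa$.*

*Proof.* Let $X$ have independent columns $z^{(1)},\dots,z^{(d')}\sim\mu$. Let $X_{-t}$ be $X$ with row $t$ set to zero. Put
$$Y_t=\sum_i\xi_t(z^{(i)})\mathcal A_i(X),\qquad Y_t'=\sum_i\xi_t(z^{(i)})\mathcal A_i(X_{-t}).$$
By Lemma C.1(2),
$$\sum_t\mathbb EY_t=\sum_i\Big(\mathbb E[\mathcal A_i(X)\mid z^{(i)}=1^n]-\mathbb E[\mathcal A_i(X)\mid z^{(i)}=0^n]\Big)\ge\frac{d'}3.$$

Given $X_{-t}$ and $\mathcal A(X_{-t})$, the variables $\xi_t(z^{(i)})$ are independent, and they have mean zero by Lemma C.1(1). So $\mathbb E|Y_t'|\le(d'\,\mathbb E\xi_t^2)^{1/2}$.

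For fixed $X$, integrate the privacy inequality for the events $\{Y_t>a\}$ over $0\le a\le\sum_i|\xi_t(z^{(i)})|$. Averaging over $X$ then gives
$$\mathbb EY_t\le e\,\mathbb E|Y_t'|+\frac{d'\,\mathbb E|\xi_t|}{12n}.$$
Sum over $t$, and use Cauchy–Schwarz and Lemma C.1(3):
$$\frac{d'}3\le e\sqrt{\frac{48\,d'n^3}\kappa}+\frac{d'}6.$$
Thus $d'\le36\cdot48\,e^2n^3/\kappa\le13000\,n^3/\kappa$. ∎

### C.2 Proof of Theorem 3

**Lower bound.** Let $q_j$ be the maximum of the column sums with index $i\equiv j\pmod m$, or $0$ if there is no such column. Suppose a mechanism has error at most $\alpha$ as in the theorem.

*Case 1: $\Psi<200$.* Let $\theta=\min\{Q,\lfloor1/(2\epsilon)\rfloor\}$. Compare the zero stream with the stream whose only ones are the first $\theta$ entries of column 1. If $\alpha<\theta/2$, group privacy gives
$$\tfrac23\le e^{1/2}\big(\tfrac13+\theta\delta\big)\le e^{1/2}\big(\tfrac13+\tfrac1{20}\big),$$
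which is false. So $\alpha=\Omega(\min\{Q,1/\epsilon\})=\Omega(\Psi/\epsilon)$.

*Case 2: $\Psi\ge200$.* Let $n$ be the largest power of two that is at most $\Psi/200$. Let $\kappa$ be the largest power of two that is at most $\min\{n,(k-1)/2\}$. Then $\kappa$ divides $n$, and $\kappa\ge\min\{n,k/6\}$. Put
$$\theta=\lfloor1/\epsilon\rfloor,\qquad N=n\theta,\qquad P=\Big\lfloor\frac Q{3N}\Big\rfloor,\qquad d'=\min\{d,mP\}.$$
Since $N\le Q/200$, we have $P\ge\epsilon Q/(6n)$. The definition of $\Psi$ now gives
$$d\ge\max\Big\{\Psi^2,\frac{\Psi^3}k\Big\},\qquad mP\ge\max\Big\{\frac{\Psi^3}{6n},\frac{\Psi^4}{6nk}\Big\}.$$
Using $\Psi\ge200n$, we obtain
$$d'>13000\max\{n^2,6n^3/k\}\ge13000\,n^3/\kappa.\tag{5}$$

We turn a binary $n\times d'$ matrix $X$ into a stream by a variant of the sequential embedding of [JRSS23]. The first $N$ rows are the rows of $X$, each repeated $\theta$ times and padded with zeros to dimension $d$. Give column $i\le d'$ the *rank* $v=\lceil i/m\rceil\le P$, and put ones in this column at the times in $(vN,2vN]$. All other entries are zero.

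The stream is zero after time $2PN\le Q$, so $q^*\le Q$. If $X$ has staircase columns, every column of the stream has at most $\kappa+1$ runs of ones. If it has that many, the first run starts at time 1. So it fluctuates at most $2\kappa+1\le k$ times.

Let column $i\equiv j\pmod m$ have rank $v$, and weight $y$ in $X$. At time $2vN$ its sum is $vN+\theta y$. At that time, a column of rank $v'<v$ has sum at most $N+v'N\le vN$. A column of rank $v'>v$ has sum at most $N+\max\{0,2v-v'\}N\le vN$. Hence
$$q_j(h^{2vN})=vN+\theta y.\tag{6}$$

Let $\mathcal A_i(X)$ indicate that the mechanism's answer to $q_j$ at time $2vN$ exceeds $vN+N/2$. By group privacy, $\mathcal A$ is $(1,e\theta\delta)$-dp, and $e\theta\delta\le1/(12n)$. If $\alpha<N/2$, then by (6) it satisfies the hypothesis of Lemma C.2, which contradicts (5). So $\alpha\ge N/2=\Omega(\Psi/\epsilon)$.

For Histogram, Case 1 is unchanged. In Case 2, take $d'=d$, make all rows after time $N$ zero, and compare each estimate at time $N$ with $N/2$. A column now fluctuates at most $2\kappa-1$ times. We may therefore replace $(k-1)/2$ by $(k+1)/2$ in the choice of $\kappa$, which allows every $k\ge1$.

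**Upper bound.** Answering $0$ has error at most $Q$. This settles the case $\Psi=\epsilon Q$, which includes $\epsilon Q\le1$. Otherwise $\Psi\ge1$, and we distinguish the term that attains the minimum.

- If $\Psi=\sqrt d$, use Fact 2.
- If $\Psi=(kd)^{1/3}\le\sqrt d$, then $k^2\le d$, so $k\le\Psi$. Use Theorem 2.
- If $\Psi=(\epsilon kmQ)^{1/4}\le(\epsilon mQ)^{1/3}$, then $k^3\le\epsilon mQ$, so $k\le\Psi$. Use Theorem 1.
- If $\Psi=(\epsilon mQ)^{1/3}$, use the standard sparse vector bound.

In the first two cases we evaluate the queries on the released histogram. These cases also give the claim for Histogram.

For completeness, the bound in the last case also follows from Appendix A. Run Mechanism 1 with $q_j(h^{bB})$ in place of $F_j(g)$, with no drop coins, and with $M=s^2$. The cost is at most $s^2/(24s)^2$, so Lemma A.1 gives privacy. The proofs of Lemmas A.3 and A.4, now without flattening error, give error at most $9sB$ and at most $mQ/(sB)$ updates. There is thus no abort if $s^3B>mQ$. The least such integer $s\ge\ell$ gives error $\tilde O(\Psi/\epsilon)$. ∎

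### C.3 Pure differential privacy

Take $m=1$, $Q=T$, any positive integer $N\le T/3$, and $d'=\min\{d,\lfloor T/(3N)\rfloor\}$. Apply the embedding above with a single row from $\{0,1\}^{d'}$ repeated $N$ times. The resulting $2^{d'}$ streams are 3-fluctuating, and any two differ in at most $N$ rows.

By (6), a mechanism for MaxSum with error below $N/2$ identifies the stream with probability at least $2/3$. If it is $\epsilon$-dp, group privacy gives $\frac23\,2^{d'}e^{-\epsilon N}\le1$. Hence $\epsilon N\ge d'\ln(4/3)$.

This fails when $N$ is a sufficiently small constant times $\min\{d/\epsilon,\sqrt{T/\epsilon},T\}$. Whenever this minimum exceeds an absolute constant, the error is therefore $\Omega(\min\{d/\epsilon,\sqrt{T/\epsilon},T\})$.
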